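# Time-varying Granger Causality Graphs without Smoothness: Recovery and Optimal Signal Strength in Sparse Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Yang gave a consistency theorem for the Granger causality graph of a time-varying VAR($p$) model with twice differentiable coefficients, under an irrepresentable condition. We show that the graph can be recovered without either requirement. We consider $d$ Gaussian series of length $n$ with constant innovation covariance, a well-conditioned joint covariance and at most $s$ parents per node. The coefficients may change arbitrarily at every step. If $sp=o(\log n)$, our method finds all edges of root mean square strength $n^{o(1)}(\log d/n)^{1/4}$ and reports no false edge. For $n^{c}\le d\le\exp(n^{o(1)})$ and fixed $s,p$, we also determine the minimax signal strength for $\beta$-Hölder coefficients. It is $(\log d/n)^{1/4}$ for $\beta<1/4$ and $(\sqrt{\log d}/n)^{2\beta/(4\beta+1)}$ for $\beta\ge1/4$. The bounds match up to constants, except at $\beta=0$ and $\beta=1/4$, where logarithmic factors remain. For smooth coefficients, a companion result allows $s$ and $p$ to grow polynomially.

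*Keywords:* Time-varying Granger causality; Feature selection; Minimax rate; Nonstationary time series

## 1. Introduction

Granger causality [1] describes a multivariate system by a directed graph, with an edge from one series to another when the past of the first helps to predict the second. In financial and biological systems the strength and sign of such effects change over time. Usually only one trajectory is available, so each coefficient matrix is seen through a single observation.

The usual remedy is to assume slow variation and to pool neighbouring times. Gao and Yang [2] do this with a kernel reweighted group Lasso. Their Theorem 1 states that the graph is recovered with probability tending to one. Its assumptions include two bounded derivatives (their A2), a lower bound $\alpha_{\min}$ on every nonzero coefficient group at every time (A3), and an irrepresentable condition (A6). We read their derivatives and bandwidth in rescaled time, with $h\asymp n^{-1/3}$ as in the work [3] that they follow. The required $\alpha_{\min}$ is then $n^{-1/3}$ up to logarithms. For VAR(1) models, Ding, Qiu and Chen [4] reach $n^{-2/5}$.

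This approach has three limitations. First, an edge whose sign changes rapidly is averaged away. Second, A2 and A3 together freeze the graph: a group moves by $O(\sqrt p/n)$ in one step, so it cannot pass from zero to a much larger norm $\alpha_{\min}$. Third, the signal requirement comes from estimating the coefficients, which is harder than deciding whether they vanish.

We weight observations by the position of the lagged state rather than by their distance in time. For Gaussian models with constant innovation covariance, a well-conditioned joint covariance and at most $s$ parents per node, our contributions are as follows.

- **Recovery without smoothness** (Theorem 1). False edges are excluded with no smoothness, irrepresentable or signal condition. Each edge is detected at a rate governed by its own regularity, however the other coefficients behave. The bound loses a factor that is polylogarithmic for fixed $s,p$ and is $n^{o(1)}$ for $sp=o(\log n)$. It also covers graphs that change (Proposition 1).
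- **The optimal signal strength** (Theorem 2). For fixed $s,p$ and polynomial $d$, the optimal exponent of $n$ is $-\max\{1/4,\,2\beta/(4\beta+1)\}$ for every $\beta\ge0$. With the smoothness assumed in [2], this replaces $n^{-1/3}$ and $n^{-2/5}$ by $n^{-4/9}$.
- **Growing degree and lag order** (Theorem 3). For twice differentiable coefficients, strength $s^{1/2}p^{13/18}n^{-4/9}$ suffices when $sp^2\le n^{7/9}$, both up to powers of $\log(nd)$.

Section 2 reviews earlier work. Section 3 presents the method and its consistency. Section 4 treats the optimal signal strength, and Section 5 concludes.

## 2. Related work

For constant coefficients, Granger graphs were estimated by the group Lasso in [5,6]. Kernel smoothing extends penalized regression to slowly varying models [2–4]. Chen, Li, Li and Linton [7] recover networks of locally stationary VAR models by penalized local linear fitting. Bodelet et al. [8] weaken local stationarity and develop local inference, while keeping Lipschitz coefficients. Safikhani and Shojaie [9] treat piecewise constant coefficients. Wieck-Sosa, Haddad and Ramdas [10] test conditional independence from one nonstationary trajectory, provided the time-varying regressions can be estimated well. All these guarantees concern settings where the coefficients themselves are estimable.

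Random coefficient models offer another route, through second and higher moments. Hermann and Holzmann [11] select variables when the coefficients are i.i.d. and independent of the regressors. Huang et al. [12] identify causal structure when the coefficients follow a state-space model. With arbitrary coefficients, however, time acts as a confounder. Two unrelated series may be volatile in the same periods, and their squares are then correlated in the pooled sample.

We borrow several ideas. The exponent $2\beta/(4\beta+1)$, quadratic test statistics and random-sign priors come from nonparametric testing [13], and were used for variable selection in white noise in [14]. Intersecting all accepted parent sets follows [15], and testing a candidate set by enlarging it follows [16]. Band-limited kernels are classical in density estimation [17]. The pilot correction in Section 4.2 is in the spirit of higher-order influence functions [18].

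Our work differs from these in two respects.

- The coefficients need not be estimable and follow no stochastic model. Confounding by time is removed by evaluating a regression at the origin of the state space.
- The testing rate is attained with unknown, serially dependent regressors and arbitrarily rough nuisance coefficients. It concerns the presence of an edge over an interval, which is the problem of [2] under A2 and A3. We do not claim a faster rate for estimating a coefficient at one instant.

## 3. Proposed method

### 3.1. Time-varying Granger causality graph

Let $n,d\ge2$. We observe $\mathbf Y=(Y(1-p),\dots,Y(n))$, where

$$Y(t)=\sum_{k=1}^pA^k(t)Y(t-k)+\epsilon(t),\qquad t=1,\dots,n.\tag{1}$$

The matrices $A^k(t)=(a_{ij}^k(t))$ are deterministic. The innovations are i.i.d. $\mathcal N(0,\Omega)$ and independent of the centred Gaussian initial values. The matrix $\Omega$ is unknown, and $\sigma_i^2=\Omega_{ii}$.

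Put $X_j(t)=(Y_j(t-1),\dots,Y_j(t-p))^T$ and $\alpha_{ij}(t)=(a_{ij}^1(t),\dots,a_{ij}^p(t))^T$. The parent set of node $i$ is $S_i(t)=\{j:\alpha_{ij}(t)\ne0\}$, which may contain $i$. The graph $G(t)$ has the edge $j\to i$ when $j\in S_i(t)\setminus\{i\}$.

### 3.2. Structural learning without smoothness

#### 3.2.1. Problem statement

For an interval $I\subseteq\{1,\dots,n\}$ with $N$ points, we want to recover $S_i(I)=\bigcup_{t\in I}S_i(t)$, given a bound $s\ge1$ on its size. Write

$$\ell=\log(nd),\qquad\Lambda=\Big(e+\frac{\log n}{sp}\Big)^{sp}.$$

Then $\Lambda\ge\max(e^{sp},\log n)$, and $\Lambda=n^{o(1)}$ when $sp=o(\log n)$. Unmarked norms are Euclidean for vectors and sequences, and operator norms for matrices.

For a set $U$ of nodes, let $X_U(t)$ stack the $X_j(t)$, $j\in U$. Let $b_t=(b_{t,j})_{j\in U}$ and $v_t$ be the coefficient vector and residual variance in the population regression of $Y_i(t)$ on $X_U(t)$. Set $f_t=\det\operatorname{Cov}(X_U(t))^{-1/2}$, with $f_t=1$ for empty $U$.

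If $U\supseteq S_i(t)$, then given $X_U(t)=0$ the response has law $\mathcal N(0,\sigma_i^2)$, whatever the coefficients are. If $U$ omits a parent, this conditional variance is larger. The difference has the same sign at all times, so it cannot cancel in a time average.

#### 3.2.2. State-weighted selection method

Let $\kappa\ge4$ be the constant in assumption B below, and put

$$R=\kappa+\sqrt{2\kappa sp}+2\sqrt{\kappa\log n},\qquad g=p+\lceil p\kappa^2\log n\rceil.$$

For $|U|\le2s$ and $q=p|U|$, define on $\mathbb R^q$ the real kernel

$$w(x)=(2\pi)^{-q/2}\int_{\|u\|\le R}e^{\mathrm iu^Tx}\,du,$$

with $w=1$ if $q=0$. The scores of node $i$ are

$$\omega_t=w(X_U(t)),\qquad\chi_t=\cos(Y_i(t))\,w(X_U(t)),\qquad\psi_t=-\sin(Y_i(t))\,\nabla_jw(X_U(t)),\tag{2}$$

where $\nabla_j$ is the gradient in the $p$ coordinates of $j\in U$. Let $\omega(U)$ and $\chi(U)$ be the sums of the first two scores over $I$.

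Fix an integer $r\ge1$. For $1\le D\le N$, cut $I$ into $D$ consecutive blocks whose sizes differ by at most one. Let $\Pi_D$ be the orthogonal projection onto the sequences that are polynomials of degree less than $r$ on each block. It acts coordinatewise on vector sequences. Our statistics are

$$H(T,U)=\frac{\chi(U)\omega(T)-\chi(T)\omega(U)}N,\qquad W(U,j,D)=\sum_{t,u\in I,\ |t-u|>g}(\Pi_D)_{tu}\langle\psi_t,\psi_u\rangle.$$

**Algorithm 1.** The inputs are the data, $i$, $I$, $s$, $\kappa$, $r$ and a level $\lambda$.

1. Reject a set $T$ with $|T|\le s$ if some $U\supseteq T$ with $|U|\le2s$ satisfies either
   - $H(T,U)>\lambda\sqrt{N\ell}$, or
   - $W(U,j,D)>\lambda(\sqrt{D\ell}+\ell)$ for some $j\in U\setminus T$ and $D\le N$.
2. Return the intersection $\hat S_i(I)$ of the sets not rejected, or the empty set if all are rejected.

The search takes polynomially many operations and kernel evaluations for fixed $s$.

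#### 3.2.3. Consistency of the algorithm

We make one assumption on the dynamics.

**B.** The eigenvalues of $\Gamma=\operatorname{Cov}(\mathbf Y)$ lie in $[\kappa^{-1},\kappa]$.

This is the nonstationary analogue of a spectral density bounded above and below. It takes the place of the covariance conditions A4 and A5 of [2], and is not implied by them. It places no smoothness requirement on the coefficients. For example, it holds if $\sum_k\max_t\|A^k(t)\|\le\varrho<1$ and the eigenvalues of $\Omega$ and of the initial covariance are bounded above and below. In that case $\mathbf Y$ is the image of the initial values and innovations under $(\mathrm{Id}-\mathcal A)^{-1}$, with $\|\mathcal A\|\le\varrho$.

**Theorem 1.** *Assume (1) and B. There are constants $C_1,C_2$, depending only on $\kappa$ and $r$, such that for $\lambda=\Lambda^{C_1}$ the following holds with probability at least $1-(nd)^{-1}$. For every node $i$ and every interval $I$ with $|S_i(I)|\le s$:*

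*(i) $\hat S_i(I)\subseteq S_i(I)$.*

*(ii) $\hat S_i(I)$ contains every $j$ whose coefficient sequence $a=(\alpha_{ij}(t))_{t\in I}$ satisfies*

$$\|a\|^2\ge\Lambda^{C_2}\min_{1\le D\le N}\Big\{\|a-\Pi_Da\|^2+\sqrt{D\ell}+\ell\Big\}.\tag{3}$$

Since $\Pi_N$ is the identity, $\|a\|^2\ge\Lambda^{C_2}(\sqrt{N\ell}+\ell)$ suffices for an arbitrary sequence. The proof uses three lemmas.

**Lemma 1.** *Assume (1) and B.*

*(a) We have $\|b_t\|\le\kappa$, $\|\alpha_{ij}(t)\|\le\kappa$, $\kappa^{-q/2}\le f_t\le\kappa^{q/2}$ and*

$$\sigma_i^2+\kappa^{-1}\sum_{j\notin U}\|\alpha_{ij}(t)\|^2\le v_t\le\kappa.$$

*If $U\supseteq S_i(t)$, then $v_t=\sigma_i^2$ and $b_{t,j}=\alpha_{ij}(t)$.*

*(b) If the time indices of two subvectors of $\mathbf Y$ are at distance at least $h\ge1$, their cross-covariance has norm at most $\kappa e^{-h/(p\kappa^2)}$.*

*(c) Take $m$ subvectors at mutual time distance at least $h\ge1$, all but possibly one of dimension at most $k$. The total variation distance between their joint law and the product of their laws is at most $2\kappa^2m\sqrt k\,e^{-h/(p\kappa^2)}$.*

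**Proof.** (a) A linear combination of observations with coefficient vector $b$ has variance at least $\|b\|^2/\kappa$. A projection of $Y_i(t)$ has variance at most $\kappa$. This gives the norm bounds and $v_t\le\kappa$, and the bound on $f_t$ is immediate from B. The remaining claims follow from

$$v_t=\sigma_i^2+\operatorname{Var}\sum_j(\alpha_{ij}(t)-b_{t,j})^TX_j(t),$$

where $b_{t,j}=0$ for $j\notin U$.

(b) We use the banded inverse argument of [19]. By the factorization of the density, $\Gamma^{-1}$ vanishes between times more than $p$ apart. In the series

$$\Gamma=\kappa^{-1}\sum_{l\ge0}(\mathrm{Id}-\Gamma^{-1}/\kappa)^l,$$

only terms with $l\ge h/p$ contribute to the cross-covariance. The $l$th power has norm at most $(1-\kappa^{-2})^l$. Summing proves the claim.

(c) Let $\Gamma'$ be the joint covariance, $\Gamma_0$ its block diagonal part, and $\Delta=\Gamma_0^{-1/2}(\Gamma'-\Gamma_0)\Gamma_0^{-1/2}$. Each off-diagonal block has rank at most $k$, so (b) gives $\|\Delta\|_F\le\kappa^2m\sqrt k\,e^{-h/(p\kappa^2)}$. If $\|\Delta\|_F\le1/2$, the Kullback–Leibler divergence is at most $\|\Delta\|_F^2/2$, and Pinsker's inequality bounds the distance by $2\|\Delta\|_F$. Otherwise that bound is trivial. □

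A second family of scores will be needed in Section 4, so we isolate the properties that the proof uses.

**Definition 1.** Let $K\ge\kappa^{2sp}$. Scores are *$K$-regular* on an interval $I_0$ if the following hold for all $i$, all $|U|\le2s$ and, for $\psi$, all $j\in U$.

- **R1.** $|\omega_t|\le K$, and each of the sequences $(\omega_t)$, $(\chi_t)$, $(\psi_t)$, $t\in I_0$, is a $K$-Lipschitz function of $\mathbf Y$.
- **R2.** The means of $\omega_t,\chi_t,\psi_t$ are within $K/n$ of $f_t$, $f_te^{-v_t/2}$ and $\mu_t:=f_te^{-v_t/2}b_{t,j}$, respectively.
- **R3.** $|\mathbb E\langle\psi_t-\mathbb E\psi_t,\psi_u-\mathbb E\psi_u\rangle|\le K/n$ for $t,u\in I_0$ with $|t-u|>g$.

**Lemma 2.** *Under B, the scores (2) are $\Lambda^{C}$-regular on $\{1,\dots,n\}$ for some $C=C(\kappa)$.*

**Proof.** The volume formula for a ball gives

$$(2\pi)^{-q/2}\operatorname{vol}\{\|u\|\le R\}\le(eR^2/q)^{q/2}\le V:=\big(eR^2/(2sp)\big)^{sp}.$$

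The second inequality holds because the middle expression increases in $q$ for $q\le R^2$. Thus $|w|\le V$, $\|\nabla w\|\le RV$ and $\|\nabla^2w\|\le R^2V$, and all three bounds are at most $\Lambda^C$.

Each score is therefore a function of $Z_t=(X_U(t),Y_i(t))$ with supremum and Lipschitz constant at most $\Lambda^C$. A coordinate of $\mathbf Y$ occurs in at most $p+1$ of the $Z_t$, which proves R1. Boundedness and Lemma 1(c), applied to $Z_t$ and $Z_u$, prove R3.

For R2, drop the index $t$, write $X=X_U(t)$ and $\Sigma=\operatorname{Cov}(X)$, and let $G\sim\mathcal N(-b,\Sigma^{-1})$. We have

$$\mathbb Ee^{\mathrm iY_i+\mathrm iu^TX}=e^{-v/2}e^{-(u+b)^T\Sigma(u+b)/2}.$$

Integration over $\|u\|\le R$ yields

$$\mathbb E[e^{\mathrm iY_i}w(X)]=fe^{-v/2}\,\mathbb P(\|G\|\le R),\qquad\mathbb E[e^{\mathrm iY_i}\nabla w(X)]=\mathrm ife^{-v/2}\,\mathbb E[G\mathbf 1_{\|G\|\le R}].$$

Since $\|b\|\le\kappa$ and $\|\Sigma^{-1}\|\le\kappa$, we have $\mathbb P(\|G\|>R)\le n^{-2}$ and $\mathbb E\|G\|^2\le R^2$. By Cauchy–Schwarz, removing the truncation changes either expression by at most $\kappa^{sp}R/n$. The real part of the first identity and the imaginary part of the second give R2 for $\chi$ and $\psi$. The same calculation without $e^{\mathrm iY_i}$ gives it for $\omega$. □

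**Lemma 3.** *Assume B, and run Algorithm 1 with scores that are $K$-regular on $I_0$. There are $C_3,C_4$, depending only on $\kappa$ and $r$, such that for $\lambda=K^{C_3}$ the following holds with probability at least $1-(nd)^{-1}$. For all $i$ and all intervals $I\subseteq I_0$ with $|S_i(I)|\le s$, we have $\hat S_i(I)\subseteq S_i(I)$. Moreover, $j\in\hat S_i(I)$ if $a=(\alpha_{ij}(t))_{t\in I}$ satisfies either*

*(a) $\|a\|^2\ge K^{C_4}\sqrt{N\ell}$, or*

*(b) $\|a\|^2\ge K^{C_4}(\|a-\Pi_Da\|^2+\sqrt{D\ell}+\ell)$ for some $D\le N/(gK^{C_4})$.*

**Proof.** Write $x\lesssim y$ for $x\le K^Cy$, where $C=C(\kappa,r)$ does not depend on $C_3,C_4$. Note that $s,p\le K$.

*Step 1: the matrices.* The Gram matrix $\big(k^{-1}\sum_{t=1}^k(t/k)^{l+l'}\big)_{0\le l,l'<r}$ is positive definite for $k\ge r$ and converges to the Hilbert matrix. Its least eigenvalue is therefore bounded below. It follows that $|(\Pi_D)_{tu}|\le C_rD/N$; for blocks with fewer than $r$ points this is trivial.

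Let $M$ be $\Pi_D$ with the entries $|t-u|\le g$ set to zero, so that $W=\langle\psi,M\psi\rangle$. Row sums and the rank of $\Pi_D$ give

$$\|M\|\le2C_r,\qquad\|M\|_F^2\le rD,\qquad\|\Pi_D-M\|\le3C_rgD/N.\tag{4}$$

*Step 2: concentration.* We claim that with probability at least $1-(nd)^{-1}$, for all $(i,I,U,j,D)$,

$$\Big|\omega(U)-\sum_{t\in I}f_t\Big|+\Big|\chi(U)-\sum_{t\in I}f_te^{-v_t/2}\Big|\lesssim\sqrt{N\ell},\tag{5}$$

$$|W-\langle\mu,M\mu\rangle|\lesssim\|\mu\|\sqrt\ell+\sqrt{D\ell}+\ell.\tag{6}$$

There are at most $e^{6s\ell}$ tuples. For each we apply four tail bounds, each with failure probability $2e^{-x}$, where $x=10s\ell$.

The two sums in (5) are $K\sqrt{\kappa N}$-Lipschitz functions of a standard Gaussian vector. Gaussian concentration and R2 give (5).

For (6), write $\psi=\bar\mu+\xi$ with $\bar\mu=\mathbb E\psi$. By R2, $\|\bar\mu-\mu\|\le K$. Gaussian concentration gives $|\langle M\bar\mu,\xi\rangle|\lesssim(\|\mu\|+1)\sqrt\ell$.

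For the quadratic term we use Adamczak's inequality [20]. Suppose that $\xi$ is centred and that $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge y)\le2e^{-y^2/K_0^2}$ for all $y>0$ and all convex 1-Lipschitz $F$. Then for any matrix $B$, with probability at least $1-2e^{-x}$,

$$|\xi^TB\xi-\mathbb E\xi^TB\xi|\le CK_0^2(\|B\|_F\sqrt x+\|B\|x).$$

By R1 this applies with $K_0=K\sqrt{2\kappa}$ and $B=M\otimes\mathrm{Id}_p$. By R3,

$$|\mathbb E\langle\xi,M\xi\rangle|\le(K/n)\sum_{t,u}|M_{tu}|\le K\|M\|_F.$$

Together with (4), these bounds give (6). From now on we work on the event where (5) and (6) hold.

*Step 3: no false edges.* Let $S=S_i(I)$, $\nu=e^{-\sigma_i^2/2}$ and $Q(U)=\nu\omega(U)-\chi(U)$. Then

$$H(T,U)=\{Q(T)\omega(U)-Q(U)\omega(T)\}/N.\tag{7}$$

For $U\supseteq S$, Lemma 1(a) and (5) give $|Q(U)|\lesssim\sqrt{N\ell}$. Since $|\omega(\cdot)|\le KN$, we obtain $|H(S,U)|\lesssim\sqrt{N\ell}$. For $j\in U\setminus S$ we have $\mu=0$, so $|W|\lesssim\sqrt{D\ell}+\ell$. Hence $S$ is not rejected if $C_3$ is large, and $\hat S_i(I)\subseteq S$.

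Fix such a $C_3$. It remains to reject every $T\not\ni j$ under (a) or (b). We take $U=T\cup S$, so that $j\in U\setminus T$.

*Step 4: case (a).* For the regression on $T$, Lemma 1(a) gives

$$\nu-e^{-v_t/2}\ge\frac{e^{-\kappa/2}}{2\kappa}\|\alpha_{ij}(t)\|^2.$$

For large $C_4$, (5) therefore yields $Q(T)\gtrsim\|a\|^2$. Also $\kappa^2N\ge\|a\|^2\ge K^{C_4}\sqrt{N\ell}$, so (5) yields $\omega(U)\ge N/(2K)$. By (7),

$$H(T,U)\ge K^{-C}\|a\|^2-K^C\sqrt{N\ell}.$$

This exceeds $\lambda\sqrt{N\ell}$ when $C_4$ is large.

*Step 5: case (b).* Here $\mu_t=\nu f_t\alpha_{ij}(t)$, and $\gamma\le\nu f_t\le K$ with $\gamma=e^{-\kappa/2}/K$. The weights $f_t$ may be rough, but their positivity is enough:

$$\|\Pi_D\mu\|\,\|a\|\ge\langle\mu,\Pi_Da\rangle\ge\gamma\|a\|^2-K\|a\|\,\|a-\Pi_Da\|\ge\gamma\|a\|^2/2$$

for large $C_4$. By (4),

$$\langle\mu,M\mu\rangle\ge\big(\gamma^2/4-3C_rK^{2-C_4}\big)\|a\|^2\ge\gamma^2\|a\|^2/8.$$

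Under (b), the error in (6) is at most $K^{C-C_4/2}\|a\|^2$, and the rejection level is at most $K^{C_3-C_4}\|a\|^2$. So $T$ is rejected when $C_4$ is large. □

**Proof of Theorem 1.** Apply Lemma 3 with $K=\Lambda^C$ from Lemma 2. This gives (i). Let $D$ attain the minimum in (3). If $D\le N/(gK^{C_4})$, then case (b) holds for large $C_2$. Otherwise $\sqrt{N\ell}\le(gK^{C_4})^{1/2}\sqrt{D\ell}$. Since $g\le\Lambda^C$, case (a) then holds for large $C_2$. □

Sliding windows turn the theorem into a statement about graphs that change.

**Proposition 1.** *Assume (1) and B, and suppose every nonzero group satisfies $\|\alpha_{ij}(t)\|\ge\alpha$, where $0<\alpha\le1$. Let $m=\lceil4\Lambda^{2C_2}\ell/\alpha^4\rceil\le n$ and $I_t=[t-m,t+m]\cap[1,n]$, and suppose $|S_i(I_t)|\le s$ for all $i,t$. With probability at least $1-(nd)^{-1}$,*

$$j\in\hat S_i(I_t)\iff j\in S_i(t)$$

*for all $(i,j,t)$ such that the edge $j\to i$ neither appears nor disappears within $I_t$.*

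**Proof.** An edge absent throughout $I_t$ is excluded by Theorem 1(i). For an edge present throughout, $N\ge m\ge\ell$ gives $\|a\|^2\ge N\alpha^2\ge2\Lambda^{C_2}\sqrt{N\ell}$. This implies (3) with $D=N$. □

## 4. Optimal signal strength

### 4.1. The threshold

For $\beta>0$, let $\mathcal H(\beta,L)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last being Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Write $S_i=S_i(\{1,\dots,n\})$. Let $\mathcal M(\beta,\alpha)$ be the class of models (1) that satisfy B and the following conditions:

- $|S_i|\le s$ for all $i$.
- Each $a_{ij}^k(t)$ equals $F(t/n)$ for some $F\in\mathcal H(\beta,L)$. For $\beta=0$ this condition is omitted.
- $n^{-1}\sum_t\|\alpha_{ij}(t)\|^2\ge\alpha^2$ for all $i$ and $j\in S_i$.

Recovery means finding all the sets $S_i$. When the graph is constant, as in the setting of [2], this gives $G(t)$ at all times simultaneously. Define

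$$\rho_\beta=\begin{cases}(\log d/n)^{1/4},&0\le\beta<1/4,\\[2pt](\sqrt{\log d}/n)^{2\beta/(4\beta+1)},&\beta\ge1/4.\end{cases}$$

**Theorem 2.** *Fix $\beta\ge0$, $L>0$, $\kappa\ge4$, an integer $r\ge\max(\beta,1)$ and $c_0>0$. Let $n\to\infty$ with $d\ge n^{c_0}$ and $\log d=n^{o(1)}$. There are $c,C>0$, depending only on the fixed quantities, such that:*

*(i) If $\alpha\ge\Lambda^C\rho_\beta$, Algorithm 1 achieves recovery with probability tending to one, uniformly over $\mathcal M(\beta,\alpha)$. It does not use $\beta$, $L$ or $\alpha$.*

*(ii) If $s,p$ are fixed, $\beta>0$ and $\beta\ne1/4$, a modified algorithm does so whenever $\alpha\ge C'\rho_\beta$, where $C'$ may also depend on $s,p$.*

*(iii) If $\alpha\le c\rho_\beta$, every estimator has worst-case error probability at least $1/2-o(1)$ over $\mathcal M(\beta,\alpha)$. For $p\ge2$ this holds even if $\|\alpha_{ij}(t)\|\ge\alpha$ is required for all $j\in S_i$ and all $t$.*

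**Proof of (i).** In this regime $\ell\asymp\log d$. Put

$$D_\beta=n\quad(\beta<1/4),\qquad D_\beta=\big\lceil(n/\sqrt{\log d})^{2/(4\beta+1)}\big\rceil\quad(\beta\ge1/4).$$

The approximation error vanishes for $D=n$. For $\beta\ge1/4$, Taylor's theorem gives $\|a-\Pi_Da\|^2\le CpnD^{-2\beta}$. Since $\ell\le D_\beta\le n$ for large $n$,

$$\|a-\Pi_{D_\beta}a\|^2+\sqrt{D_\beta\ell}+\ell\le Cpn\rho_\beta^2.\tag{8}$$

Now apply Theorem 1, using $p\le\Lambda$. □

### 4.2. Removing the logarithmic factor

In this subsection $s,p$ and $\beta>0$ are fixed, $n$ is large, and constants may depend on all fixed quantities. Any positive smoothness gives a rough pilot estimate of the local covariance. With this pilot, a kernel of fixed order can replace $w$.

**Lemma 4.** *There are scores that are $K$-regular on each of $I_1=(g,n/2]$ and $I_2=(n/2,n]$, with $K$ a constant, uniformly over $\mathcal M(\beta,\alpha)$.*

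**Proof.** Let $Z_t=(X_U(t),Y_i(t))$ and $\Gamma_t=\operatorname{Cov}(Z_t)$.

*Step 1: continuity of the covariance.* Let $t,u>g$ with $|t-u|\le2\sqrt n$. For $p<h\le g$, write

$$Z_t=\sum_{l=0}^{h-1}B_{t,l}\,\epsilon(t-l)+\mathbb E[Z_t\mid Y(\tau),\ \tau\le t-h].$$

The two parts are independent. By Lemma 1(b), the covariance of the second has norm at most $Ce^{-ch}$.

Each row of $B_{t,l}$ is a row of a sum of at most $2^h$ products of at most $h$ coefficient matrices. In the maximum row sum norm, these matrices are bounded by $\sqrt s\,\kappa$. Shifting time from $t$ to $u$ changes each by at most $C\delta$, where $\delta=n^{-\min(\beta,1)/2}$. So in this norm $B_{t,l}$ is bounded by $C^h$, and $B_{t,l}-B_{u,l}$ by $C^h\delta$.

The entries of $\Omega$ are bounded by $\kappa$. After enlarging $C$, we get $\|\Gamma_t-\Gamma_u\|_F\le C^h\delta+Ce^{-ch}$. Taking $h$ to be a small multiple of $\log n$ gives

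$$\|\Gamma_t-\Gamma_u\|_F\le Cn^{-\eta}\quad\text{for some }\eta\in(0,1/4].\tag{9}$$

*Step 2: the pilot.* Let $k=\lfloor\sqrt n\rfloor$. Put $J_t=[t+g+1,t+g+k]$ for $t\in I_1$ and $J_t=[t-g-k,t-g-1]$ for $t\in I_2$. Obtain $\hat\Gamma_t$ from $k^{-1}\sum_{u\in J_t}Z_uZ_u^T$ by clipping the eigenvalues to $[\kappa^{-1},\kappa]$. This is the Frobenius projection onto a convex set containing $\Gamma_t$.

By B, the entries of the sample covariance are Gaussian quadratic forms with variance $O(1/k)$. Their $J$th absolute central moments are therefore $O(k^{-J/2})$. Fix an integer $J\ge1/\eta$. With (9) we obtain

$$\mathbb E\|\hat\Gamma_t-\Gamma_t\|_F^J\le C/n.\tag{10}$$

The map $B\mapsto(B^TB)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [21]. A Lipschitz scalar function acts on symmetric matrices with the same Frobenius Lipschitz constant, and we apply this to the clipped square. Hence $\hat\Gamma_t$ is a $Ck^{-1/2}$-Lipschitz function of $(Z_u)_{u\in J_t}$. Each $u$ lies in at most $2k$ windows, so the whole sequence $(\hat\Gamma_t)$ is $C$-Lipschitz in $\mathbf Y$.

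*Step 3: the scores.* Let $\Theta=\operatorname{Cov}(X_U(t))^{-1}$ and $b=b_t$. Let $\hat\Theta,\hat b$ be the same functions of $\hat\Gamma_t$; these functions are bounded and Lipschitz on the clipped set. Choose a smooth compactly supported $\mathcal K$ on $\mathbb R^q$ such that $(2\pi)^{-q/2}\int\mathcal KP=P(0)$ for all polynomials $P$ of degree at most $2J$. Take $\mathcal K=1$ if $q=0$. Put

$$w_t(x)=\mathcal K(x)e^{x^T\hat\Theta x/2},\qquad\tilde w_t(x)=e^{-\mathrm i\hat b^Tx}w_t(x),$$

and, with $X=X_U(t)$,

$$\omega_t=w_t(X),\qquad\chi_t=\operatorname{Re}\{e^{\mathrm iY_i(t)}\tilde w_t(X)\},\qquad\psi_t=-\operatorname{Im}\{e^{\mathrm iY_i(t)}\nabla_j\tilde w_t(X)\}.$$

These are bounded Lipschitz functions of $(Z_t,\hat\Gamma_t)$, so R1 holds with a constant.

Now hold the pilot fixed and integrate over $Z_t\sim\mathcal N(0,\Gamma_t)$. Let

$$\Xi(x)=\mathrm i(b-\hat b)^Tx+x^T(\hat\Theta-\Theta)x/2.$$

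Direct calculation, with an integration by parts in the second line, gives

$$\mathbb E[e^{\mathrm iY_i(t)}\tilde w_t(X)]=f_te^{-v_t/2}(2\pi)^{-q/2}\int\mathcal K(x)e^{\Xi(x)}dx,$$

$$-\mathbb E[e^{\mathrm iY_i(t)}\nabla\tilde w_t(X)]=f_te^{-v_t/2}(2\pi)^{-q/2}\int\mathcal K(x)(\mathrm ib-\Theta x)e^{\Xi(x)}dx.$$

Replace $e^\Xi$ by $\sum_{l<J}\Xi^l/l!$. On the support of $\mathcal K$ the error is $O(\|\hat\Gamma_t-\Gamma_t\|_F^J)$. The resulting polynomials have degree below $2J$ and values $1$ and $\mathrm ib$ at the origin. So $\chi_t$ and $\psi_t$ have the target means of R2 up to this error. The same holds for $\omega_t$, on omitting $e^{-v_t/2}$ and the linear term of $\Xi$.

*Step 4: decoupling.* For $t\in I_2$, the pilot and all $\psi_u$ with $u\in I_2$, $u<t-g$, depend only on times before $t-g$. For $t\in I_1$, the pilot and all $\psi_u$ with $u\in I_1$, $u>t+g$, depend only on times after $t+g-p$.

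By Lemma 1(c), making $Z_t$ independent of those observations changes bounded expectations by $O(1/n)$. Step 3 and (10) then give R2. They also give $\mathbb E\langle\psi_t-\mu_t,\psi_u-\mathbb E\psi_u\rangle=O(1/n)$ for these $u$. Since $\mu_t$ is deterministic, this is R3. □

**Proof of Theorem 2(ii).** Run Algorithm 1 with these scores and $\lambda=K^{C_3}$, and return $\hat S_i(I_1)\cup\hat S_i(I_2)$. With probability at least $1-2/(nd)$, the conclusion of Lemma 3 holds on both intervals. In particular there are no false edges.

The first $g$ times contribute at most $\kappa^2g=o(n\rho_\beta^2)$ to the squared norm of a coefficient sequence. So each true edge has $\|a\|^2\ge n\alpha^2/4$ on $I_1$ or on $I_2$. For $\beta<1/4$, Lemma 3(a) applies when $C'$ is large. For $\beta>1/4$, we have $D_\beta=o(n/g)$ and (8) holds on each interval, so Lemma 3(b) applies. □

### 4.3. The lower bound

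**Proof of Theorem 2(iii).** The classes grow as $\alpha$ decreases, so assume $\alpha=c\rho_\beta$. Put $a_0=3\alpha$ and $D=D_\beta$. Take $\Omega=\mathrm{Id}$ and standard Gaussian initial values. Let $\mathbb P_0$ be the model with no edges.

*The alternatives.* Choose a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. For signs $\tau_0,\dots,\tau_D$, define coefficients at lags 1 and 2 by

$$a_0\sum_{b\text{ even}}\tau_b\varphi(Dt/n-b)\qquad\text{and}\qquad a_0\sum_{b\text{ odd}}\tau_b\varphi(Dt/n-b).$$

Omit the second if $p=1$. For $k\le d/2$, let $\mathbb P_{k,\tau}$ be the model whose only nonzero coefficients are these, placed on the edge $2k\to2k-1$.

If $p\ge2$, the group has norm at least $a_0$ at every time. If $p=1$, it has norm $a_0$ at no fewer than $\lfloor(D-1)/2\rfloor\lfloor n/D\rfloor\ge n/8$ times, so its mean square is at least $\alpha^2$. For $\beta>0$ the Hölder norms are $O(a_0D^\beta)$, which is at most $L$ for small $c$ and large $n$. Finally, $\mathbf Y$ is the image of a standard Gaussian vector under $\mathrm{Id}+\mathcal A$ with $\|\mathcal A\|\le2a_0\to0$, so B holds. All these models therefore belong to $\mathcal M(\beta,\alpha)$.

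*The second moment.* Let $\mathcal L_k$ be the average of $d\mathbb P_{k,\tau}/d\mathbb P_0$ over uniform signs. Let $\zeta$ be the standard Gaussian path of node $2k$, and write $\Phi_\tau\zeta$ for the conditional mean of the path of node $2k-1$. Then $\|\Phi_\tau\|\le2a_0$ and $\|\Phi_\tau\|_F^2\le2na_0^2$. Integrating out node $2k-1$ gives

$$\mathbb E_0\mathcal L_k^2=\mathbb E_{\tau,\tau'}\mathbb E_\zeta\exp(\zeta^TB\zeta),$$

where $\tau'$ is an independent copy of $\tau$ and $B$ is the symmetric part of $\Phi_\tau^T\Phi_{\tau'}$.

We have $\|B\|\le4a_0^2\le1/4$ and $\|B\|_F^2\le8na_0^4$. The inequality $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$ bounds the inner expectation by $\exp(\operatorname{tr}B+16na_0^4)$. Bumps at the same lag have disjoint supports, so

$$\operatorname{tr}B=a_0^2\sum_b\tau_b\tau_b'n_b,\qquad0\le n_b\le3n/D,$$

with deterministic $n_b$. Using $\cosh x\le e^{x^2/2}$ and $D\le n$, we get

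$$\mathbb E_0\mathcal L_k^2\le\exp(25n^2a_0^4/D).$$

Since $n^2\rho_\beta^4/D_\beta\le\log d$, this is at most $\sqrt d$ for small $c$.

The $\mathcal L_k$ are independent under $\mathbb P_0$. The uniform mixture over $k$ and $\tau$ therefore has $\chi^2$ divergence at most $\sqrt d/\lfloor d/2\rfloor\to0$ from $\mathbb P_0$. Hence the two error probabilities of any test between them sum to at least $1-o(1)$. Asking whether an estimated graph is empty is such a test, which proves the claim. □

### 4.4. Growing degree and lag order

The factor $\Lambda$ is exponential in $sp$, whereas [2] allows polynomial growth. When all coefficients are smooth, a least squares criterion covers that regime.

**Theorem 3.** *Let $\beta>0$ and $s<d$. There is $C=C(\kappa,\beta,L)$ with the following property. Suppose an integer $D\ge1$ satisfies*

$$n\ge CDsp\ell(p+\ell),\qquad\alpha^2\ge Csp\Big\{D^{-2\beta}+\frac{\ell(\sqrt{pD\ell}+\ell)}n\Big\}.\tag{11}$$

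*Then there is an estimator that achieves recovery with probability at least $1-C/(nd)$ throughout $\mathcal M(\beta,\alpha)$.*

For $\beta=2$, the choice $D\asymp(n/\sqrt{p\ell^3})^{2/9}$ gives the rate quoted in the introduction.

**Proof.** Below, $c$ and $C_*$ denote constants depending only on $\kappa,\beta,L$. The constant in (11) is chosen last.

Keep only the multiples of $g'=p+\lceil4p\kappa^2\ell\rceil$. There are $N\asymp n/(p\ell)$ of them. By Lemma 1(c), at a cost $C_*/(nd)$ in probability we may treat the retained vectors $(Y(t-p),\dots,Y(t))$ as independent. The retained innovations $\epsilon=(\epsilon_i(t))$ are then i.i.d. and independent of all retained regressors.

Let $r=\lceil\beta\rceil$. On block $b$, where $b-1<Dt/n\le b$, use the features $(Dt/n-b)^lX_j(t)$ for $0\le l<r$. For $|T|=s$, let $P_T$ be the projection onto the span of the features with $j\in T$, over all blocks. Let $\mathrm{RSS}(T)$ be the corresponding residual sum of squares for node $i$.

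*The design.* Consider one block and a set of at most $2s$ nodes. The feature vectors are independent Gaussian vectors with bounded covariances and dimension at most $2rsp$. By B and a Riemann sum for the polynomial Gram matrix, their expected Gram matrix is at least $c(N/D)\mathrm{Id}$.

By (11), $N/D$ exceeds a large multiple of $s(p+\ell)$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere, with a union bound over sets and blocks. With probability at least $1-1/(nd)$, all these Gram matrices are at least $(c/2)(N/D)\mathrm{Id}$. In particular, every $P_T$ has rank $rspD$.

*The signal.* Let $\mu$ be the conditional mean of the retained responses and $\Delta_T=\|(\mathrm{Id}-P_T)\mu\|$. Replace the coefficients by their blockwise Taylor polynomials, with coefficient array $\theta=(\theta_j)_{j\in S_i}$. At each time this changes the coefficient vector by at most $\delta=C_*\sqrt{sp}\,D^{-\beta}$. By the $\chi^2$ tail bound, with probability at least $1-1/(nd)$ it changes $\mu$ by at most $\sqrt{2\kappa N}\,\delta$, for all $i$. Thus

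$$\Delta_T^2\le2\kappa N\delta^2\qquad\text{if }T\supseteq S_i.$$

For $j\in S_i$, the signal condition gives $\alpha\le\delta+\sqrt{2r/D}\,\|\theta_j\|$. The Gram bound for $T\cup S_i$ then gives

$$\Delta_T\ge\sqrt N(c\alpha-C_*\delta)\qquad\text{if }T\not\supseteq S_i.$$

*The noise.* We have

$$\mathrm{RSS}(T)=\|\epsilon\|^2+\Delta_T^2+2\epsilon^T(\mathrm{Id}-P_T)\mu-\epsilon^TP_T\epsilon.$$

Given the design, the third term is $\mathcal N(0,4\sigma_i^2\Delta_T^2)$ and $\epsilon^TP_T\epsilon\sim\sigma_i^2\chi^2_{rspD}$. Put $E=C_*s(\sqrt{pD\ell}+\ell)$. With probability at least $1-1/(nd)$, for all $i$ and $T$,

$$\tfrac12\Delta_T^2-E\le\mathrm{RSS}(T)-\|\epsilon\|^2+\sigma_i^2rspD\le\tfrac32\Delta_T^2+E.$$

Accept $T$ when $\mathrm{RSS}(T)\le\min_{|T'|=s}\mathrm{RSS}(T')+3\kappa N\delta^2+2E$. Every superset of $S_i$ of size $s$ is accepted. By (11), $N\alpha^2$ exceeds a large multiple of $N\delta^2+E$, so no other set is accepted. Since $s<d$, the intersection of the accepted sets is $S_i$. □

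## 5. Conclusion and future work

In a sparse, well-conditioned Gaussian system with constant innovation covariance, the Granger causality graph can be learned even when the coefficients change arbitrarily at each step. For fixed degree and lag order, the required signal strength is $n^{-1/4}$ up to logarithms. Smoothness improves this exponent exactly when $\beta>1/4$.

Several questions remain. We do not know whether the exponential dependence on $sp$ in Theorem 1 is necessary, and we make no claim that the powers of $s$ and $p$ in Theorem 3 are optimal. Logarithmic gaps remain at $\beta=0$ and $\beta=1/4$. Our procedures search over subsets and use conservative thresholds, and we have not evaluated them numerically. A faster algorithm with data-driven thresholds, and an extension beyond Gaussian innovations, would be useful for applications.
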